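\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\hd}{\dim_{\mathrm{H}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem*{Fr}{Frostman's lemma}
\newtheorem*{FuKi}{Furstenberg--Kifer theorem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{Prob}{Problem}
\newtheorem{que}{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Hausdorff Dimension of Fiber-chaotic Switching Laws\\ of Discrete-time Linear Inclusions}
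\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_1,\dotsc,S_K$ be nonsingular real $d\times d$ matrices. A switching law is fiber-chaotic if the norm of every nonzero trajectory that it governs has lower limit $0$ and upper limit $\infty$. Dai, Huang, Huang and Xiao showed that if one product of the matrices is a contraction and another is an expansion, then the laws for which this oscillation is uniform in the initial state form a residual set. Under the same hypothesis, we prove that this set has Hausdorff dimension exactly
\begin{equation*}
\min\Big\{\inf_{t\ge0}P_-(t),\ \inf_{t\ge0}P_+(t)\Big\}>0,
\end{equation*}
where $P_-$ and $P_+$ are pressures of the norm and the co-norm. The set of all fiber-chaotic laws of such a system can have larger dimension. We give attained bounds for that dimension, and show that it is full if and only if all Lyapunov exponents of uniform random switching vanish. The fiber-chaotic laws remain residual and of positive dimension if the expansion is replaced by pointwise stabilizability of the inverse system. Finally, when $d\ge2$ and the products approximate every rotation, we characterize fiber chaos, which corrects a second theorem of the same authors, and we compute the dimension in the volume-preserving case.
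\end{abstract}

\begin{keyword}
Linear inclusion system\sep fiber-chaotic switching law\sep Hausdorff dimension\sep matrix pressure\sep large intersection property.

\medskip
\MSC[2020] 93C30\sep 37C45\sep 37H15
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

A single linear map of $\R^d$ has no chaotic orbits, but switching among simple systems can produce very irregular motion; see, e.g., \cite{CSR}. Shorten \textit{et al.}~\cite{SWMWK} asked how to recognize, from the subsystems, that chaos can occur. Dai, Huang, Huang and Xiao~\cite{DHHX} approached this question through fiber chaos, a linear version of the chaos of Li and Yorke~\cite{LY}. Their main theorem says that a contracting product and an expanding product together make the fiber-chaotic switching laws residual.

A residual set may have Hausdorff dimension zero. Indeed, after an initial segment, the laws constructed in \cite{DHHX} consist of runs of two fixed words. So that theorem does not tell us how much randomness a switching mechanism may have and still produce chaos. This leads to the following problem.

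\begin{Prob}
Find the Hausdorff dimension of the set of chaotic switching laws of a linear inclusion.
\end{Prob}

Hausdorff dimension was used for sets of stable switching laws in \cite{DHX}. The closest dimension formulas are those of Feng, who expressed the dimension of the level sets of the top Lyapunov exponent as a Legendre transform of a pressure, for positive matrices~\cite{F1} and for irreducible families~\cite{F2}; see also \cite{DGR} for elliptic cocycles. On the side of irregular behavior, Barreira and Schmeling~\cite{BS} proved full dimension results for divergent Birkhoff averages. Tian~\cite{Tian} and Ferreira and Varandas~\cite{FV} gave lower bounds for the entropy of sets on which a Lyapunov exponent fails to exist. These results do not settle the Problem, since fiber chaos requires every nonzero trajectory to approach both $0$ and $\infty$ along one law.

In this paper we find the exact dimension of the residual set obtained in \cite{DHHX}, without adding any hypothesis. We then study the larger set of all fiber-chaotic laws.

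\subsection{Basic concepts}\label{sec1.1}

Let $\bK=\{1,\dotsc,K\}$ with $K\ge2$. Throughout, $S_1,\dotsc,S_K$ are \textit{nonsingular} real $d\times d$ matrices, and we consider
\begin{equation}\label{eq1.1}
x_n\in\{S_kx_{n-1}\}_{k\in\bK},\qquad x_0\in\R^d,\ n\ge1.
\end{equation}
Its \textit{inverse system} is the one generated by $S_1^{-1},\dotsc,S_K^{-1}$. For a word $w=w_1\dotsm w_n$ put $|w|=n$ and $S_w=S_{w_n}\dotsm S_{w_1}$, so that $S_{uv}=S_vS_u$. Norms are Euclidean, and $\|A\|_\co=\|A^{-1}\|^{-1}$. A word is \textit{contracting} if $\|S_w\|<1$ and \textit{expanding} if $\|S_w\|_\co>1$.

The switching laws form the space $\varSigma=\bK^{\mathbb N}$. Two laws are at distance $K^{-n}$ if their longest common prefix has length $n$; this metric is bi-Lipschitz equivalent to that of \cite{DHHX}. The cylinder $[w]$ of laws beginning with $w$ has diameter $K^{-|w|}$. We write $\cH^s$ for Hausdorff measure and $\hd$ for Hausdorff dimension, with $\hd\varnothing=-\infty$. Thus $\hd\varSigma=1$. For $\sigma\in\varSigma$ let $A_n=A_n(\sigma)=S_{\sigma(n)}\dotsm S_{\sigma(1)}$ and $A_0=I$.

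\begin{defn}[\cite{DHHX}]\label{def1.1}
Put
\begin{align*}
\cC^-&=\{\sigma\colon\liminf\nolimits_n\|A_nx\|=0\ \ \forall x\ne0\},&
\varLambda^-&=\{\sigma\colon\liminf\nolimits_n\|A_n\|=0\},\\
\cC^+&=\{\sigma\colon\limsup\nolimits_n\|A_nx\|=\infty\ \ \forall x\ne0\},&
\varLambda^+&=\{\sigma\colon\limsup\nolimits_n\|A_n\|_\co=\infty\}.
\end{align*}
The laws in $\cC=\cC^-\cap\cC^+$ are \textit{fiber-chaotic}. Those in its subset $\varLambda=\varLambda^-\cap\varLambda^+$ are \textit{uniformly fiber-chaotic}.
\end{defn}

A random switching mechanism is a Borel probability measure $\nu$ on $\varSigma$, not necessarily stationary. For $0\le s\le1$ let
\begin{equation*}
\cF_s=\{\nu\colon \nu[w]\le K^{-s|w|}\textrm{ for every word }w\}.
\end{equation*}
This is a nonempty compact metrizable space in the weak$^*$ topology. The space $\cF_0$ contains all mechanisms, while $\cF_1$ contains only the uniform Bernoulli measure $\mathbb P$.

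For $t\ge0$ define the pressures
\begin{gather*}
P_-(t)=\lim_{n\to\infty}\frac1n\log_K\sum_{|w|=n}\|S_w\|^{-t},\qquad
P_+(t)=\lim_{n\to\infty}\frac1n\log_K\sum_{|w|=n}\|S_w\|_\co^{t},\\
Q(t)=\lim_{n\to\infty}\frac1n\log_K\sum_{|w|=n}\|S_w\|^{t}.
\end{gather*}
By Fekete's lemma, the first two limits are suprema over $n$ and the third is an infimum. Set
\begin{equation*}
\delta_\pm=\inf_{t\ge0}P_\pm(t),\qquad \delta=\min\{\delta_-,\delta_+\},\qquad\gamma=\inf_{t\ge0}Q(t).
\end{equation*}

\subsection{Main statements}\label{sec1.2}

Our first result has exactly the hypothesis of \cite[Theorem~1.2]{DHHX}.

\begin{theorem}\label{thmA}
Let System~\eqref{eq1.1} have a contracting word and an expanding word. Then:
\begin{enumerate}
\item[$(1)$] $\hd\varLambda=\delta>0$.
\item[$(2)$] If $0\le s<\delta$, then $\nu(\varLambda)=1$ for all $\nu$ in a residual subset of $\cF_s$.
\item[$(3)$] If $\delta<1$, then $\cH^\delta(\varLambda)=0$, and $\nu(\varLambda)=0$ for every $\nu\in\cF_s$ with $s\ge\delta$.
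\end{enumerate}
\end{theorem}

Since $\varLambda$ is a $G_\delta$ set, the case $s=0$ of (2) says that $\varLambda$ is residual, which is the result of \cite{DHHX}.

To treat $\cC$ itself we need two more numbers. The first is
\begin{equation*}
\beta=\sup_{N\ge1}\frac1N\log_KM_N,\qquad\textrm{where }M_N=\min_{\|y\|=1}\#\{w\in\bK^N\colon\|S_w^{-1}y\|<1\}.
\end{equation*}
For the second, call a word \textit{$R$-spreading} if for every unit vector $x$ it has a prefix $u$ with $\|S_ux\|>R$. Let
\begin{equation*}
\delta_*=\inf_{R>1}\ \sup_{p}\ \min_{u}\ \frac{-\log_Kp[u]}{|u|}.
\end{equation*}
Here $p$ runs over the probability vectors on the $R$-spreading words of any one length, $u$ runs over their nonempty prefixes, and $p[u]$ is the mass of the words beginning with $u$.

\begin{theorem}\label{thmB}
Let System~\eqref{eq1.1} have a contracting word, and suppose that
\begin{equation}\label{eq1.2}
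\textrm{for every }y\ne0\textrm{ there is a word }w\textrm{ with }\|S_w^{-1}y\|<\|y\|.
\end{equation}
Then $\cC$ is residual, and
\begin{equation*}
\hd\cC=\min\{\delta_-,\delta_*\}>0,\qquad\textrm{where }0<\beta\le\delta_*\le\gamma.
\end{equation*}
If there is also an expanding word, then $\delta_+\le\beta$, and $\hd\cC=\delta$ in each of the following cases:
\begin{enumerate}
\item[$(\mathrm a)$] $\delta_-\le\delta_+$;
\item[$(\mathrm b)$] there is a constant $C$ with $\|S_{uv}\|_\co\le C\|S_u\|_\co\|S_v\|_\co$ for all words $u,v$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq1.2} is pointwise stabilizability of the inverse system, a notion due to Stanford and Urbano~\cite{SU}. An expanding word implies it, but it also holds on open sets of systems with no expanding word (Remark~\ref{rem5.4}).

Passing to the inverse system exchanges $\delta_-$ and $\delta_+$. So, under the hypothesis of Theorem~\ref{thmA}, case (a) applies to at least one of the two systems. Case (b) includes conformal matrices, matrices whose inverses have positive entries, and $2\times2$ matrices with positive entries.

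The formula for $\delta_*$ is a limit of finite optimization problems, and we do not obtain a closed form for it in general. Example~\ref{ex4.3} shows an obstruction. It gives two systems whose corresponding products have the same eigenvalues, one with $\hd\cC=\delta_+$ and the other with $\hd\cC=\gamma>\delta_+$.

Next let $\lambda_1\ge\dotsb\ge\lambda_d$ be the Lyapunov exponents of System~\eqref{eq1.1} at $\mathbb P$.

\begin{theorem}\label{thmC}
If some $\lambda_i$ is nonzero, then $\hd\cC<1$. Under the hypothesis of Theorem~\ref{thmA},
\begin{equation*}
\hd\cC=1\iff\hd\varLambda=1\iff\lambda_1=\dotsb=\lambda_d=0.
\end{equation*}
\end{theorem}

For the measure $\mathbb P$, this strengthens the measure-zero statement of \cite[Proposition~3.6]{DHHX} to a drop in dimension. Under the hypothesis of Theorem~\ref{thmA} we get $0<\hd\cC<1$ whenever $|\det(S_1\dotsm S_K)|\ne1$, in contrast with the irregular sets of \cite{BS}.

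The last theorem concerns the second mechanism in \cite{DHHX}, an irrational rotation of the plane. We treat it in every dimension. Let $G$ be the closure in $\mathrm{GL}_d(\R)$ of the set of all products $S_w$.

\begin{theorem}\label{thmD}
Let $d\ge2$ and $G\supseteq\mathrm{SO}(d)$. The following are equivalent:
\begin{enumerate}
\item[$(1)$] $\cC\ne\varnothing$;
\item[$(2)$] $\cC$ is residual and $\hd\cC>0$;
\item[$(3)$] some $S_k$ has norm greater than $1$, and some non-orthogonal $S_l$ has $|\det S_l|\le1$.
\end{enumerate}
If they hold and $|\det S_k|=1$ for every $k$, then $\hd\cC=\delta_-$.
\end{theorem}

\begin{remark}\label{rem1.6}
Theorem~1.3 of \cite{DHHX}, in the arXiv version of August 2013, asserts that $\cC$ is dense for a planar system with an irrational rotation, a trajectory tending to $0$ and a trajectory tending to $\infty$. These hypotheses hold if $S_1$ is an irrational rotation and $S_2=\operatorname{diag}(4,\frac12)$, but then $\cC=\varnothing$ by Theorem~\ref{thmD}. The law constructed in the proof there depends on the initial state.
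\end{remark}

\subsection{Outline}

Section~\ref{sec2} contains an intersection principle which lets us treat contraction and expansion separately. Theorem~\ref{thmA} is proved in Section~\ref{sec3} and Theorem~\ref{thmB} in Section~\ref{sec4}. Theorems~\ref{thmC} and \ref{thmD} are proved in Section~\ref{sec5}. Section~\ref{sec6} contains further consequences and open questions.

\section{Escape sets and an intersection principle}\label{sec2}

We first collect the standard tools, and then prove the lemma behind our lower bounds.

\subsection{Covers and Frostman measures}

Let $W_n\subseteq\bK^n$ for $n\ge1$. Covering by cylinders gives
\begin{equation}\label{eq2.1}
\hd\{\sigma\colon\sigma(1)\dotsm\sigma(n)\in W_n\textrm{ for infinitely many }n\}\le\limsup_{n\to\infty}\frac1n\log_K\#W_n.
\end{equation}
A probability measure $\eta$ is \textit{$(s,C)$-Frostman} if $\eta[w]\le CK^{-s|w|}$ for all $w$. The mass distribution principle says that then $\eta(E)\le C\cH^s(E)$ for every Borel set $E$. We also need the converse.

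\begin{Fr}[see \cite{How}]
If $E\subseteq\varSigma$ is Borel and $\cH^s(E)>0$, then $\eta(E)=1$ for some $(s,C)$-Frostman measure $\eta$ with $C<\infty$.
\end{Fr}

\subsection{Escape sets}

\begin{defn}\label{def2.1}
An \textit{escape function} is a lower semicontinuous function $\phi\colon\varSigma\to[0,\infty]$ such that, for some $c>0$,
\begin{equation*}
\phi(k\sigma)\ge c\,\phi(\sigma)\qquad\forall k\in\bK,\ \sigma\in\varSigma.
\end{equation*}
Its \textit{escape set} is the $G_\delta$ set $\{\phi=\infty\}$.
\end{defn}

The functions
\begin{equation*}
\sup_{n\ge0}\|A_n\|^{-1},\qquad\sup_{n\ge0}\|A_n\|_\co,\qquad
\chi=\min_{\|x\|=1}\sup_{n\ge0}\|A_nx\|^{-1},\qquad
\psi_r=\min_{\dim V=r}\sup_{n\ge0}\|A_n|_V\|\quad(1\le r\le d)
\end{equation*}
are escape functions. Indeed, minimizing a jointly lower semicontinuous function over a compact parameter space preserves lower semicontinuity. The inequality follows from $A_{n+1}(k\sigma)=A_n(\sigma)S_k$. The escape sets of the first three functions are $\varLambda^-$, $\varLambda^+$ and $\cC^-$. If $B(\sigma)$ is the subspace of initial states with bounded trajectory, then
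\begin{equation}\label{eq2.2}
\{\psi_r=\infty\}=\{\sigma\colon\dim B(\sigma)<r\},
\end{equation}
which is $\cC^+$ for $r=1$. The minimum of two escape functions is again one, so $\varLambda$ and $\cC$ are escape sets too.

The next lemma is a form of the large intersection property of Falconer~\cite{Fal}; see F\"arm and Persson~\cite{FP} for its use with Birkhoff averages. We prove it by Baire category in $\cF_s$.

\begin{lem}\label{lem2.2}
Let $E$ be the escape set of $\phi$, and let $0\le s<1$. The following are equivalent:
\begin{enumerate}
\item[$(\mathrm a)$] $\cH^s(E)>0$;
\item[$(\mathrm b)$] there is $C$ such that, for every $R$, some $(s,C)$-Frostman measure $\eta$ satisfies $\eta\{\phi>R\}=1$;
\item[$(\mathrm c)$] $\nu(E)=1$ for all $\nu$ in a residual subset of $\cF_s$.
\end{enumerate}
\end{lem}

\begin{proof}
Frostman's lemma gives (a)$\Rightarrow$(b), and the mass distribution principle gives (c)$\Rightarrow$(a).

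Assume (b). Since $\{\phi>j\}$ is open, so is
\begin{equation*}
U_j=\{\nu\in\cF_s\colon\nu\{\phi>j\}>1-1/j\}.
\end{equation*}
Every measure in $\bigcap_{j\ge1}U_j$ is carried by $E$. It remains to show that $U_j$ is dense.

Fix $m$ with $CK^{-m}\le K^{-sm}$. Given $\nu\in\cF_s$ and $n\ge1$, take $\eta$ from (b) with $R=jc^{-(n+m)}$. Form a random law from three independent pieces: $n$ letters drawn according to $\nu$, then $m$ uniform letters, then a tail drawn according to $\eta$. Its distribution $\nu'$ satisfies $\nu'\{\phi>j\}=1$. For $|w|\le n+m$ we clearly have $\nu'[w]\le K^{-s|w|}$, and for longer words
\begin{equation*}
\nu'[w]\le K^{-sn}\cdot K^{-m}\cdot CK^{-s(|w|-n-m)}\le K^{-s|w|}.
\end{equation*}
Hence $\nu'\in U_j$. As $\nu'$ agrees with $\nu$ on cylinders of length $n$, it tends to $\nu$ when $n\to\infty$.
\end{proof}

\begin{cor}\label{cor2.3}
For finitely or countably many nonempty escape sets $E_i$, the set $\bigcap_iE_i$ is residual and has dimension $\inf_i\hd E_i$.
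\end{cor}

\begin{proof}
With $s=0$, Lemma~\ref{lem2.2} shows that each $E_i$ is dense, hence residual. If $0\le s<\inf_i\hd E_i$, the lemma and Baire's theorem give one $\nu\in\cF_s$ carried by all the $E_i$. Thus $\hd\bigcap_iE_i\ge s$.
\end{proof}

\section{Uniformly fiber-chaotic switching laws}\label{sec3}

In this section we compute the dimensions of $\varLambda^-$ and $\varLambda^+$ and deduce Theorem~\ref{thmA}.

\subsection{Upper bounds}

We begin with a volume estimate. Estimates of this kind are used in \cite{DJM} to bound the stabilizability radius.

\begin{lem}\label{lem3.1}
If nonzero $d\times d$ matrices $B_j$ satisfy $\sum_j\|B_j\|^{-1}<\infty$, then some $x$ has $\|B_jx\|>1$ for all large $j$.
\end{lem}

\begin{proof}
The set $\{x\colon\|B_jx\|\le1\}$ lies in a slab of width $2/\|B_j\|$. Apply the Borel--Cantelli lemma to Lebesgue measure on the unit ball.
\end{proof}

\begin{lem}\label{lem3.2}
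For every System~\eqref{eq1.1}, $\hd\cC^-\le\delta_-$ and $\hd\cC^+\le\gamma$.
\end{lem}

\begin{proof}
Let $t\ge0$ and $\varepsilon>0$. If $\sigma\in\cC^-$, then $\|A_n\|\le K^{\varepsilon n}$ for infinitely many $n$, by Lemma~\ref{lem3.1}. The number of words of length $n$ with this bound is at most
\begin{equation*}
K^{\varepsilon tn}\sum_{|w|=n}\|S_w\|^{-t}\le K^{n(P_-(t)+\varepsilon t)}.
\end{equation*}
If $\sigma\in\cC^+$, then $\|A_n\|>1$ for infinitely many $n$, and at most $\sum_{|w|=n}\|S_w\|^t$ words of length $n$ have this property. Both bounds now follow from \eqref{eq2.1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thmA}}

\begin{prop}\label{prop3.3}
If there is a contracting word, then
\begin{equation}\label{eq3.1}
\hd\varLambda^-=\hd\cC^-=\delta_-=\limsup_{n\to\infty}\frac1n\log_K\#\{w\in\bK^n\colon\|S_w\|<1\}>0.
\end{equation}
If in addition $\delta_-<1$, then $\cH^{\delta_-}(\varLambda^-)=0$.
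\end{prop}

\begin{proof}
Let $u$ be contracting. For large $m$, all $K$ words $u^mk$ are contracting. Hence $P_-(t)\ge1/(m|u|+1)$ for all $t\ge0$, and $\delta_->0$.

Step 1). Fix $0<s<\delta_-$. With $N_j=2^j|u|$, the smooth convex functions
\begin{equation*}
f_j(t)=\frac1{N_j}\log_K\sum_{|w|=N_j}\|S_w\|^{-t}
\end{equation*}
increase to $P_-$ on $[0,\infty)$, and $f_0(t)\to\infty$ as $t\to\infty$. The compact sets $\{t\ge0\colon f_j(t)\le s\}$ decrease and have empty intersection. So some $f=f_j$ exceeds $s$ on all of $[0,\infty)$. Write $N=N_j$, and let $t_0$ be the largest minimizer of $f$ on $[0,\infty)$. Then $t_0f'(t_0)=0$, and $f'(t)>0$ for $t>t_0$.

For $t$ slightly larger than $t_0$, the probability vector $p_w=K^{-Nf(t)}\|S_w\|^{-t}$ on $\bK^N$ therefore satisfies
\begin{equation*}
\sum_wp_w\log_K\|S_w\|=-Nf'(t)<0,\qquad
-\sum_wp_w\log_Kp_w=N\big(f(t)-tf'(t)\big)>Ns.
\end{equation*}
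Concatenate independent blocks with distribution $p$. By the law of large numbers, almost surely $\|A_n\|\to0$ and the cylinder of length $n$ containing $\sigma$ has mass at most $K^{-sn}$ for all large $n$. Restrict the measure to a set of positive mass on which the latter bound starts at a fixed $n$. The mass distribution principle then gives $\hd\{\|A_n\|\to0\}\ge s$.

Since $\{\|A_n\|\to0\}\subseteq\varLambda^-\subseteq\cC^-$, Lemma~\ref{lem3.2} shows that all three sets have dimension $\delta_-$. By \eqref{eq2.1}, the upper limit in \eqref{eq3.1} is at least $\delta_-$. It is at most $P_-(t)$ for every $t\ge0$, so \eqref{eq3.1} holds.

Step 2). Suppose $\delta_-<1$. The function $P_-$ is lower semicontinuous, tends to $\infty$, and equals $1$ at $0$. Hence $P_-(t)=\delta_-$ for some $t>0$.

We follow Karush's proof~\cite{Kar} of the Kraft--McMillan inequality. Let $W$ be a finite set of nonempty words of length at most $L$, none a prefix of another. Distinct $m$-tuples from $W$ have distinct concatenations, so
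\begin{equation*}
\Big(\sum_{w\in W}K^{-\delta_-|w|}\|S_w\|^{-t}\Big)^m
\le\sum_{n=1}^{mL}K^{-\delta_-n}\sum_{|w|=n}\|S_w\|^{-t}\le mL.
\end{equation*}
Letting $m\to\infty$, we see that the sum in parentheses is at most $1$.

For $0<\varepsilon<1$, let $W_\varepsilon$ consist of the words with $\|S_w\|<\varepsilon$ that have no proper prefix with this property. Applying the bound to its finite subsets gives
\begin{equation*}
\sum_{w\in W_\varepsilon}K^{-\delta_-|w|}\le\varepsilon^t.
\end{equation*}
The corresponding cylinders cover $\varLambda^-$. Letting $\varepsilon\to0$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
Replacing each $S_k$ by its inverse transpose replaces $\|S_w\|$ by $\|S_w\|_\co^{-1}$. So Proposition~\ref{prop3.3} also yields
\begin{equation}\label{eq3.2}
\hd\varLambda^+=\delta_+=\limsup_{n\to\infty}\frac1n\log_K\#\{w\in\bK^n\colon\|S_w\|_\co>1\}>0,
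\end{equation}
and $\cH^{\delta_+}(\varLambda^+)=0$ if $\delta_+<1$. Statement (1) follows from Corollary~\ref{cor2.3}, and (2) from Lemma~\ref{lem2.2}. If $\delta<1$, then one of $\varLambda^\pm$ is $\cH^\delta$-null. The mass distribution principle now gives (3).
\end{proof}

\section{Fiber chaos without an expanding word}\label{sec4}

This section is concerned with $\cC^+$, where different initial states may become large at different times.

\subsection{Removing the bounded trajectories}

We cannot simply expand the states one after another, because expanding one may shrink the others. Instead we build the law from right to left and lower the dimension of $B(\sigma)$ by induction.

\begin{prop}\label{prop4.1}
If \eqref{eq1.2} holds, then $\hd\cC^+\ge\beta>0$.
\end{prop}

\begin{proof}
Step 1). By compactness, there are $L$ and $q_0<1$ such that every $y\ne0$ has a word $w$ of length at most $L$ with $\|S_w^{-1}y\|\le q_0\|y\|$. Since $S_{uv}^{-1}=S_u^{-1}S_v^{-1}$, we can iterate by adding such words on the left. Padding with fewer than $L$ letters gives, for every $n$ and $y$, a word $w$ of length $n$ with $\|S_w^{-1}y\|\le C_0q_0^{n/L}\|y\|$. Here $C_0$ is independent of $n$ and $y$. For large $n$, all $K$ words $kw$ then satisfy $\|S_{kw}^{-1}y\|<\|y\|$. Thus $M_{n+1}\ge K$ and $\beta>0$.

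Step 2). Fix $0<s<\beta$ and choose $N$ with $M:=M_N\ge K^{sN}$. The $M$-th smallest of the numbers $\|S_w^{-1}y\|$, $w\in\bK^N$, is continuous in $y$ and less than $1$ on the unit sphere. So there is $q<1$ such that every $y\ne0$ has at least $M$ words $w\in\bK^N$ with
\begin{equation*}
\|S_w^{-1}y\|\le q\|y\|.
\end{equation*}
Let $W(y)$ consist of the first $M$ of them in lexicographic order.

Put $E_r=\{\sigma\colon\dim B(\sigma)<r\}$, so that $E_{d+1}=\varSigma$ and $E_1=\cC^+$. Suppose that $\cH^s(\cC^+)=0$. Then $\cH^s(E_r)=0<\cH^s(E_{r+1})$ for some $1\le r\le d$. By Frostman's lemma, the Borel set $\{\dim B(\sigma)=r\}$ carries an $(s,C)$-Frostman measure $\eta$. On this set choose a unit vector $y(\sigma)\in B(\sigma)$ measurably. For instance, take the least integer $j$ for which the compact set $\{y\colon\|y\|=1,\ \sup_n\|A_ny\|\le j\}$ is nonempty, and then its lexicographically least point.

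Step 3). Fix $m\ge1$. Draw $\sigma$ according to $\eta$ and put $y_0=y(\sigma)$. For $i=1,\dotsc,m$, draw $w^{(i)}$ uniformly from $W(y_{i-1})$ and put $y_i=S_{w^{(i)}}^{-1}y_{i-1}$. Let $\eta_m$ be the distribution of
\begin{equation*}
\tau=w^{(m)}\dotsm w^{(2)}w^{(1)}\sigma.
\end{equation*}
We have $A_{mN}(\tau)y_m=y_0$ and $\|y_m\|\le q^m$. The space $B(\tau)=A_{mN}(\tau)^{-1}B(\sigma)$ has dimension $r$ and contains $y_m$. It is the only $r$-dimensional space $V$ with $\sup_n\|A_n(\tau)|_V\|<\infty$. Therefore
\begin{equation}\label{eq4.1}
\psi_r(\tau)\ge q^{-m}.
\end{equation}

Given $\sigma$ and the earlier draws, each block takes any specified value with probability at most $1/M$. A prefix $u$ of $\tau$ with $|u|\le mN$ specifies $\lfloor|u|/N\rfloor$ whole blocks, so
\begin{equation*}
\eta_m[u]\le M^{-\lfloor|u|/N\rfloor}\le K^NK^{-s|u|}.
\end{equation*}
A longer prefix specifies all $m$ blocks and a prefix of $\sigma$, so
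\begin{equation*}
\eta_m[u]\le M^{-m}CK^{-s(|u|-mN)}\le CK^{-s|u|}.
\end{equation*}
These constants do not depend on $m$. By \eqref{eq4.1}, condition (b) of Lemma~\ref{lem2.2} holds for $\psi_r$. In view of \eqref{eq2.2}, this gives $\cH^s(E_r)>0$, a contradiction. Hence $\cH^s(\cC^+)>0$ for all $0<s<\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmB}}

\begin{lem}\label{lem4.2}
If $\hd\cC^+>0$, then $\hd\cC^+=\delta_*$.
\end{lem}

\begin{proof}
Let $0<s<\hd\cC^+$. By Lemma~\ref{lem2.2}, some $\nu\in\cF_s$ is carried by $\cC^+$. Fix $m$ with $2K^{-m}\le K^{-sm}$, put $c=\min_k\|S_k\|_\co$, and let $R>1$. By compactness of the sphere, every law in $\cC^+$ has a $c^{-m}R$-spreading prefix. So, for large $N$, the $c^{-m}R$-spreading words of length $N$ have $\nu$-mass at least $\frac12$. Condition on these words and put $m$ independent uniform letters in front. This gives a probability vector $p$ on $R$-spreading words with $p[u]\le K^{-s|u|}$ for all prefixes $u$. Hence $\delta_*\ge s$.

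Conversely, let $0<s<\delta_*$; note that $\delta_*\le1$. For every $R>1$ there is a vector $p$ as above. Continuing its words by independent uniform letters gives a measure in $\cF_s$ carried by $\{\psi_1>R\}$. Lemma~\ref{lem2.2} shows that $\hd\cC^+\ge s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Proposition~\ref{prop3.3} gives $\hd\cC^-=\delta_->0$. Proposition~\ref{prop4.1} and Lemmas~\ref{lem4.2} and \ref{lem3.2} give $0<\beta\le\hd\cC^+=\delta_*\le\gamma$. The first assertion now follows from Corollary~\ref{cor2.3}.

Every expanding word of length $N$ is counted in the definition of $M_N$ for every $y$. So $\delta_+\le\beta$ by \eqref{eq3.2}, and case (a) follows.

In case (b), fix $\sigma$ and choose unit vectors $z_N$ with $\|A_Nz_N\|=\|A_N\|_\co$. For $n<N$ write $A_N=S_vA_n$. Then
\begin{equation*}
\|S_v\|_\co\|A_nz_N\|\le\|A_Nz_N\|\le C\|S_v\|_\co\|A_n\|_\co.
\end{equation*}
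A limit point $z$ of $(z_N)$ therefore satisfies $\|A_nz\|\le C\|A_n\|_\co$ for all $n$. Thus $\cC^+=\varLambda^+$ and $\delta_*=\delta_+$.
\end{proof}

\subsection{Both bounds are attained}

\begin{example}\label{ex4.3}
Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$. For $b\ge0$ take $K=2$ and
\begin{equation*}
S_1=\begin{pmatrix}4&0\\0&2\end{pmatrix},\qquad S_2=\begin{pmatrix}1/16&b\\0&1/8\end{pmatrix}.
\end{equation*}
The word $1$ is expanding and a long run of the letter $2$ is contracting. We claim that $\delta_-=1$, $\delta_+=H(1/4)$ and $\gamma=H(1/3)$ for every $b$, while
\begin{equation*}
\hd\cC=\begin{cases}H(1/4)\approx0.811&\textrm{if }b=0,\\ H(1/3)\approx0.918&\textrm{if }b>0.\end{cases}
\end{equation*}

First, the pressures do not depend on $b$. All systems with $b>0$ are conjugate by diagonal matrices. Each $\|S_w\|$ is at least, and each $\|S_w\|_\co$ at most, its value at $b=0$. So $P_\pm$ are at most, and $Q$ is at least, their values at $b=0$. The opposite inequalities follow on letting $b\to0$, since $P_\pm$ are lower and $Q$ is upper semicontinuous in the matrices.

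For $b=0$, a word with $i$ ones and $j$ twos is contracting exactly when $i<2j$, and expanding exactly when $i>3j$. Hence $\delta_-=1$ and $\delta_+=H(1/4)$, by \eqref{eq3.1} and \eqref{eq3.2}. Also
\begin{equation*}
\gamma\le Q(1/6)=\log_2\max\{2^{1/3}+2^{-2/3},\,2^{1/6}+2^{-1/2}\}=H(1/3).
\end{equation*}

Let $a_n$ and $c_n$ be the diagonal entries of $A_n$. Applied to scalar systems, \eqref{eq3.1} and \eqref{eq3.2} show that the escape sets
\begin{equation*}
X=\{\sup a_n=\infty\},\qquad Y=\{\sup c_n=\infty\},\qquad Z=\{\inf a_n/c_n=0\}
\end{equation*}
have dimensions $H(1/3)$, $H(1/4)$ and $1$. For $b=0$ we have $\cC^+=X\cap Y$, which gives the first value.

For $b>0$ we show that $X\cap Z\subseteq\cC^+$. Let $\sigma\in X\cap Z$. The trajectory of $(1,0)^{\mathrm T}$ is unbounded. Write $A_n(z,1)^{\mathrm T}=c_n(z_n,1)^{\mathrm T}$. Then $z_n=(a_n/c_n)z+t_n$, where $t_n\ge0$, and $t_n\ge8b$ whenever $\sigma(n)=2$. New minima of $a_n/c_n$ occur only at the letter $2$, so $z_n>0$ for some $n$. From then on, the first coordinate of the trajectory is at least a positive constant times $a_n$, and hence is unbounded. Corollary~\ref{cor2.3} now gives $H(1/3)\le\hd\cC\le\gamma$, which proves the claim.
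\end{example}

\section{Full dimension and systems containing rotations}\label{sec5}

We now prove the two remaining theorems.

\subsection{Proof of Theorem~\ref{thmC}}

Let $\alpha_1(A)\ge\dotsb\ge\alpha_d(A)$ be the singular values of $A$. We need a large deviation bound for them without irreducibility. We include the standard derivation from the following facts, stated for the measure $\mathbb P$.

\begin{FuKi}[\cite{FK}]
If the $S_k$ are block triangular, then $\lambda_1$ is the largest of the top exponents of the diagonal blocks. If they have no common nonzero proper invariant subspace, then for each $x\ne0$, almost surely $\frac1n\log\|A_nx\|\to\lambda_1$.
\end{FuKi}

\begin{lem}\label{lem5.1}
For $\varepsilon>0$, let $Z_\varepsilon$ be the set of laws with $\max_i|\frac1n\log\alpha_i(A_n)-\lambda_i|>\varepsilon$ for infinitely many $n$. Then $\hd Z_\varepsilon<1$.
\end{lem}

\begin{proof}
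By \eqref{eq2.1} and passage to exterior powers, it suffices to show that $\mathbb P\{|\frac1n\log\|A_n\|-\lambda_1|>\varepsilon\}$ decays exponentially for every system and every $\varepsilon>0$.

For upward deviations, choose $N$ with $\mathbb E\log\|A_N\|<N(\lambda_1+\varepsilon/2)$. Split $A_n$ into blocks of length $N$ and use Hoeffding's inequality.

For downward deviations, we may pass to an irreducible diagonal block with top exponent $\lambda_1$. Then $g_N(x)=\frac1N\mathbb E\log\|A_Nx\|$ converges boundedly to $\lambda_1$ for each unit vector $x$. The convergence is uniform. Otherwise, time averages of the induced Markov chain on the sphere, started at the offending points, would accumulate at a stationary measure $\mu$ with $\int g_1\,d\mu\ne\lambda_1$. But stationarity gives $\int g_1\,d\mu=\int g_N\,d\mu\to\lambda_1$.

Choose $N$ with $g_N\ge\lambda_1-\varepsilon/2$ everywhere. The increments of $j\mapsto\log\|A_{jN}x\|$ are bounded and have conditional means at least $N(\lambda_1-\varepsilon/2)$. Azuma's inequality gives the required decay.
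\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
Suppose some exponent is nonzero. We show that $\cC\subseteq Z_\varepsilon$ for small $\varepsilon$. If $\lambda_1>0$, this follows from Lemma~\ref{lem3.1}. If $\lambda_1<0$, then $\|A_n\|\to0$ outside $Z_\varepsilon$.

There remains the case $\lambda_1=\dotsb=\lambda_r=0>\lambda_{r+1}$, where we argue as in Raghunathan's proof~\cite{Rag} of the multiplicative ergodic theorem. Put $\varepsilon=-\lambda_{r+1}/4$ and let $\sigma\notin Z_\varepsilon$. Let $\varPi_n$ be the orthogonal projection onto the span of the last $d-r$ right singular vectors of $A_n$. For large $n$ and all $x$,
\begin{equation*}
\|A_n\|\le e^{\varepsilon n},\qquad\|A_n\varPi_n\|\le e^{-3\varepsilon n},\qquad\|(I-\varPi_n)x\|\le e^{\varepsilon n}\|A_nx\|.
\end{equation*}
The projections have equal rank, so
\begin{equation*}
\|\varPi_{n+1}-\varPi_n\|=\|(I-\varPi_{n+1})\varPi_n\|\le e^{\varepsilon(n+1)}\|A_{n+1}\varPi_n\|=O(e^{-2\varepsilon n}).
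\end{equation*}
Thus $\varPi_n$ converges to a projection $\varPi\ne0$, with $\|\varPi-\varPi_n\|=O(e^{-2\varepsilon n})$. Consequently
\begin{equation*}
\|A_n\varPi\|\le\|A_n\varPi_n\|+\|A_n\|\,\|\varPi-\varPi_n\|\to0,
\end{equation*}
and $\sigma\notin\cC^+$. Lemma~\ref{lem5.1} now gives $\hd\cC<1$.

Conversely, Jensen's inequality gives $P_-(t)\ge1-t\lambda_1/\log K$ and $P_+(t)\ge1+t\lambda_d/\log K$. If all exponents vanish, then $\delta=1$, and Theorem~\ref{thmA} yields $\hd\varLambda=\hd\cC=1$.
\end{proof}

\subsection{Volume-preserving systems}

A volume-preserving system has neither contracting nor expanding words. We use instead repeated returns of the product to a bounded set.

\begin{prop}\label{prop5.2}
Let $d\ge2$, let $|\det S_k|=1$ for all $k$, and let $G\supseteq\mathrm{SL}_d(\R)$. Then $\hd\cC=\delta_->0$.
\end{prop}

\begin{proof}
The upper bound is in Lemma~\ref{lem3.2}.

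Step 1). \textit{For each $T>1$ there is a word $v$ such that every unit vector $x$ has prefixes $u,u'$ of $v$ with $\|S_ux\|<1/T$ and $\|S_{u'}x\|>T$.}

By compactness, there are finitely many $g_i\in\mathrm{SL}_d(\R)$ with $\min_i\|g_ix\|<1/T$ and $\max_i\|g_ix\|>T$ on the unit sphere. These inequalities survive small perturbations of the $g_i$, and multiplication on the left by orthogonal matrices. Given a word $u$, take an orthogonal $J$ with $\det J=\det S_u$. Then $Jg_iS_u^{-1}\in G$, so $u$ has extensions whose products are arbitrarily close to $Jg_i$. Extend successively for each $i$.

Step 2). \textit{There is $L$ such that, if $|\det A|=1$ and $\|A\|<4\cdot2^j$ for an integer $j\ge0$, then some word $z$ with $|z|\le Lj$ has $\|S_zA\|<4$.}

By compactness, choose $L$ so that every $h\in\mathrm{SL}_d(\R)$ with $\|h\|\le4^{d-1}$ is within $\frac14$ of a product of length at most $L$. If $\|A\|\ge4$, put
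\begin{equation*}
\theta=\frac{\log4}{\log\|A\|}\in(0,1],\qquad h=(AA^{\mathrm T})^{-\theta/2}.
\end{equation*}
Then $\det h=1$, $\|h\|=\|A^{-1}\|^\theta\le4^{d-1}$ and $\|hA\|=\|A\|/4$. The product approximating $h$ therefore at least halves the norm of $A$. Repeat this at most $j$ times.

Step 3). Choose an integer $j$ with $\max_k\|S_k\|\le2^j$. By Step~2, each word of length $n$ extends to a word of length at most $(1+Lj)n$ whose product has norm less than $4$. Hence
\begin{equation*}
4^{-t}K^n\le\sum_{i=n}^{(1+Lj)n}K^{iP_-(t)}\qquad\forall t\ge0.
\end{equation*}
Letting $n\to\infty$ gives $\delta_-\ge1/(1+Lj)>0$.

Step 4). Let $0<s<\delta_-$. Choose $\varepsilon>0$ with $s(1+L\varepsilon)<\delta_-$, and $t$ with $2^{\varepsilon t}\ge K$. Put
\begin{equation*}
W=\{w\in\bK^N\colon\|S_w\|\le2^{\varepsilon N}\},\qquad N'=N+L\lceil\varepsilon N\rceil.
\end{equation*}
All products have norm at least $1$, so $\sum_{|w|=N}\|S_w\|^{-t}\le\#W+1$. Since $P_-(t)\ge\delta_-$, we can fix $N$ with $\#W>K^{sN'}$.

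Given $R>1$, take $v$ from Step~1 with $T=4^dR$. Choose $m$ with $(\#W)^m\ge K^{s(mN'+|v|)}$. We build a random law beginning with $m$ rounds. In each round, append a uniformly chosen word of $W$. Then append a word from Step~2, selected by a fixed rule, which brings the norm of the whole product below $4$. Each round has length at most $N'$. After the last round append $v$, and then independent uniform letters. Let $\eta$ be the resulting distribution.

The product $A$ at the end of the rounds has $\|A\|<4$ and $\|A\|_\co>4^{1-d}$. By the choice of $v$, the measure $\eta$ is carried by $\{\min(\chi,\psi_1)>R\}$.

A prefix $u$ with $|u|\le mN'$ determines the first $\lfloor|u|/N'\rfloor$ draws, so $\eta[u]\le K^{N'}K^{-s|u|}$. A longer prefix determines all $m$ draws, so
\begin{equation*}
\eta[u]\le K^{-s(mN'+|v|)}K^{-\max\{0,\,|u|-mN'-|v|\}}\le K^{-s|u|}.
\end{equation*}
Thus $\eta$ is $(s,K^{N'})$-Frostman, and $N'$ does not depend on $R$. Lemma~\ref{lem2.2} gives $\hd\cC\ge s$.
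\end{proof}

\subsection{Proof of Theorem~\ref{thmD}}

The next lemma uses rotations to equalize singular values, a familiar device in the study of the lower spectral radius; cf.\ Bochi and Morris~\cite{BM}.

\begin{lem}\label{lem5.3}
Let $d\ge2$ and $G\supseteq\mathrm{SO}(d)$.
\begin{enumerate}
\item[$(\mathrm a)$] If some $\|S_k\|>1$, then \eqref{eq1.2} holds.
\item[$(\mathrm b)$] If some $|\det S_l|<1$, then there is a contracting word.
\item[$(\mathrm c)$] If some non-orthogonal $S_l$ has $|\det S_l|=1$, then $G\supseteq\mathrm{SL}_d(\R)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), take a unit vector $z$ with $\|S_k^{-1}z\|<1$. Given a unit vector $y$, choose $U\in\mathrm{SO}(d)$ with $Uz=y$. Then $\|(US_k)^{-1}y\|<1$, and we approximate $US_k\in G$ by a product.

Next let $g\in G$ have positive determinant. Write $g=UDV$ with $U,V\in\mathrm{SO}(d)$ and $D$ positive diagonal. The semigroup $G$ contains $D$. It also contains the cyclic shifts of $D$, since these are conjugates of $D$ by signed permutation matrices in $\mathrm{SO}(d)$. The product of all $d$ shifts is $(\det g)I$. Taking $g=S_l^2$ proves (b).

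For (c), choose $U\in\mathrm{SO}(d)$ so that $g=S_lUS_l$ has norm $\|S_l\|^2>1$. Now $D\ne I$, and $D^{-1}\in G$ because it is the product of the other shifts. So $G$ contains the closed group generated by $\mathrm{SO}(d)$ and $D$. Its Lie algebra contains $\mathfrak{so}_d$ and the different algebra $D\,\mathfrak{so}_d\,D^{-1}$. As $\mathrm{SO}(d)$ acts irreducibly on the traceless symmetric matrices, this Lie algebra is $\mathfrak{sl}_d$. Hence the group is $\mathrm{SL}_d(\R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmD}]
Clearly (2) implies (1).

Assume (1) and take $\sigma\in\cC$. Some $S_k$ must have norm greater than $1$. Moreover, $\sigma$ uses non-orthogonal matrices at infinitely many times $n_1<n_2<\dotsb$, and the norm of a trajectory changes only at these times. Suppose every non-orthogonal $S_l$ had $|\det S_l|>1$. Then $\|A_{n_j}\|\ge|\det A_{n_j}|^{1/d}$ would grow exponentially in $j$, and Lemma~\ref{lem3.1} would give $\sigma\notin\cC^-$. This proves (3).

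Assume (3). If some $|\det S_l|<1$, then (2) follows from Lemma~\ref{lem5.3}(a),(b) and Theorem~\ref{thmB}. Otherwise, let $\bK_0=\{k\colon|\det S_k|=1\}$. A word with $|\det S_w|$ close enough to $1$ uses only letters of $\bK_0$. So the products over $\bK_0$ already approximate all of $\mathrm{SO}(d)$, and hence all of $\mathrm{SL}_d(\R)$ by Lemma~\ref{lem5.3}(c). In particular they do not all commute, so $\#\bK_0\ge2$.

By Proposition~\ref{prop5.2}, the fiber-chaotic laws have positive dimension in $\bK_0^{\mathbb N}$. Passing to the metric of $\varSigma$ multiplies dimensions by $\log_K\#\bK_0>0$. Thus $\hd\cC>0$, and $\cC$ is residual by Corollary~\ref{cor2.3}. When $\bK_0=\bK$, Proposition~\ref{prop5.2} also gives the final formula.
\end{proof}

\begin{remark}\label{rem5.4}
By Lemma~\ref{lem5.3}, an irrational rotation together with $\operatorname{diag}(2,\frac14)$ satisfies the hypotheses of Theorem~\ref{thmB}. These hypotheses are open, by compactness of the sphere. Multiply the rotation by a scalar slightly less than $1$. All nearby pairs then satisfy them and have both determinants less than $1$ in modulus. On this open set, $\hd\cC>0$ although there is no expanding word and $\varLambda=\varnothing$.
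\end{remark}

\section{Concluding remarks}\label{sec6}

For a system with a contracting word and an expanding word, the number $\delta$ is the exact threshold of randomness for uniform fiber chaos (Theorem~\ref{thmA}). We end with two consequences of our results and two questions.

\subsection{Several systems driven by one law}

Take countably many systems over the same alphabet, in any state dimensions, each satisfying the hypothesis of Theorem~\ref{thmA}. By Corollary~\ref{cor2.3}, the laws that are uniformly fiber-chaotic for all of them form a residual set. Its dimension is the infimum of their numbers $\delta$.

\subsection{The inverse system and pointwise fiber chaos}

Consider again the system of Remark~\ref{rem1.6}, which has no fiber-chaotic law. Its inverse system has a residual set of such laws, by Theorem~\ref{thmD}. Moreover, we can turn a given nonzero state close to either axis and then apply $S_2$. This multiplies its norm by less than $\frac23$ or by more than $3$, as we choose. So every nonzero state oscillates between $0$ and $\infty$ under a law of its own. Both questions in \cite[Section~6]{DHHX} therefore have negative answers.

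\subsection{Open questions}

Example~\ref{ex4.3} shows that $\hd\cC$ can jump at a reducible system.

\begin{que}
Is $\delta_*$ given by a pressure formula for Lebesgue-almost every tuple satisfying the hypothesis of Theorem~\ref{thmA}?
\end{que}

\begin{que}
Suppose that $0<s=\hd\cC<1$. Is $\cH^s(\cC)=0$, as it is for $\varLambda$ in Theorem~\ref{thmA}?
\end{que}

\end{document}
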